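# A Short Proof of the Regret Bound for When-to-Treat Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, Brunskill and Wager (2021) bound the regret of the advantage doubly robust method, which learns from observational data when to start treatment and which treatment to give. We give a short, self-contained proof of their theorem. One algebraic identity accounts for all nuisance errors, and one consequence of Hoeffding's inequality controls all sampling errors. We also show that the constant multiplying the entropy term cannot be an absolute number, so that a literal reading of the original statement is false. Our proof gives the original formula with a constant that is uniform over the model, as well as a localized version with numerical constants.

## 1 Introduction

Regret bounds are the usual way of certifying a treatment rule learned from observational data. For a single decision, doubly robust scores give bounds of order $1/\sqrt n$ even when nuisance components are estimated slowly (Athey and Wager, 2021; Zhou, Athey and Wager, 2023). Nie, Brunskill and Wager (2021), henceforth NBW, extend such guarantees to rules that also choose the time of treatment. Their main result, Theorem 7 in the arXiv version, gives the sample complexity of their advantage doubly robust (ADR) estimator.

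The existing proof is long, and it takes its hardest steps from other papers. Here we prove the theorem directly, for the cross-fitted estimator and without assuming that the fitted regressions are bounded. The only probability inequalities we use are those of Markov, Chebyshev and Hoeffding.

Two constants in the statement need care. First, NBW call the coefficient $c_1$ of the entropy term universal. We prove their formula with a $c_1$ that does not depend on the sample size, the confidence level, or the data distribution within the model. We do not prove it with an absolute $c_1$, because that version is false. Second, in one boundary case, where the outcome regressions may be inconsistent, their constant $C(\delta)$ has to depend on the policy class. Section 5 gives both counterexamples. We discuss earlier work in Section 3, once the basic identities are in place.

## 2 When-to-Treat Policies under Sequential Ignorability

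### 2.1 Setup and Notation

The data are $n$ independent copies of $Z=(S_{1:T},A_{1:T},Y)\sim P$. Here $S_t$ is a state, $A_t\in\{0,\dots,K\}$ is an action, and $Y$ is an outcome with $|Y|\le M$. Action $0$ means waiting, and a nonzero action is kept once started. Let $\mathcal F_t=\sigma(S_{1:t},A_{1:t-1})$ and
$$e_{t,k}(S_{1:t})=\mathbb P[A_t=k\mid S_{1:t},\,A_{1:t-1}=0].$$
We use potential outcomes, and number the assumptions as in NBW.

**Assumption 1 (Consistency).** $Y=Y(A_{1:T})$ and $S_t=S_t(A_{1:t-1})$.

**Assumption 2 (Sequential ignorability).** For all $t$ and $a_{t:T}$, the action $A_t$ is independent, given $\mathcal F_t$, of the collection formed by $Y(A_{1:t-1},a_{t:T})$ and $S_u(A_{1:t-1},a_{t:u-1})$, $u>t$.

**Assumption 3 (Overlap).** For some $\eta,\eta_0\in(0,1)$, we have $e_{t,0}>1-\eta_0/T$ and $e_{t,k}>\eta/T$ for $k\ge1$.

A regular when-to-treat policy $\pi$ consists of a stopping time $\tau_\pi\le T+1$ and an $\mathcal F_{\tau_\pi}$-measurable treatment $W_\pi$. We call $\pi(Z)=(\tau_\pi,W_\pi)$ its *label* at $Z$, with $(T+1,0)$ meaning that treatment never starts. Write $V_\pi$ for the expected outcome under $\pi$, $\Delta(\pi,\pi')=V_\pi-V_{\pi'}$, and $\mathbf 0$ for the policy that never treats. Regret in a class $\Pi$ is $R(\pi)=\sup_{\pi'\in\Pi}\Delta(\pi',\pi)$. Suprema over $\Pi$ are assumed measurable throughout.

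The regressions that NBW call $\mu_{now,k}$ and $\mu_{next,k}$ are
$$\mu_{t,k}=\mathbb E[Y\mid S_{1:t},\,A_{1:t-1}=0,\,A_t=k],\qquad \nu_{t,k}=\mathbb E[\mu_{t+1,k}\mid S_{1:t},\,A_{1:t}=0].$$
Starting at time $T+1$ means never starting. We therefore set $S_{1:T+1}=S_{1:T}$, $\mu_{T+1,k}=\mathbb E[Y\mid S_{1:T},A_{1:T}=0]$, and $1\{A_{T+1}=k\}=e_{T+1,k}=1$. For $t\le T+1$ and $k\ge1$, define the weights
$$w_t=\prod_{u<t}\frac{1\{A_u=0\}}{e_{u,0}},\qquad w_{t,k}=w_t\,\frac{1\{A_t=k\}}{e_{t,k}}.$$
Bernoulli's inequality gives $w_t\le L:=1/(1-\eta_0)$, so all weights are at most $LT/\eta$.

The ADR score of $\pi$ is $f_\pi=\sum_{t=1}^T\sum_{k=1}^K I^\pi_{t,k}\,\psi_{t,k}$, where $I^\pi_{t,k}=1\{\tau_\pi\le t,\,W_\pi=k\}$ and
$$\psi_{t,k}=w_t(\mu_{t,k}-\nu_{t,k})+w_{t,k}(Y-\mu_{t,k})-w_{t+1,k}(Y-\nu_{t,k}).\tag{1}$$
Split the sample into $Q$ folds of sizes $n_q$. Let $\hat f^q_\pi$ be the score computed with estimates $\hat e,\hat\mu,\hat\nu$ trained outside fold $q$, and let $q(i)$ be the fold of observation $i$. The ADR method sets
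$$\hat\Delta(\pi,\mathbf 0)=\frac1n\sum_{i=1}^n\hat f_\pi^{q(i)}(Z_i),\qquad \hat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\hat\Delta(\pi,\mathbf 0),$$
and $\hat\Delta(\pi,\pi')=\hat\Delta(\pi,\mathbf 0)-\hat\Delta(\pi',\mathbf 0)$.

### 2.2 The Existing Argument

NBW identify policy values through a lemma of Murphy (2005) on $Q$-functions. They control the oracle estimator, which knows the nuisance components, by quoting Lemma 2 of Zhou, Athey and Wager (2023). That lemma rests on chaining in several regimes and on Talagrand's inequality. They then split the difference between the feasible and oracle estimators into eleven terms. Bounding these takes a moment generating function estimate for products of propensities, together with a further argument from Athey and Wager (2021).

We use a pathwise telescoping sum for identification. We take expectations before bounding the nuisance error, which leaves four products. The remaining terms are all centered, and a single maximal inequality covers them.

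### 2.3 Two Identities for Advantage Doubly Robust Scores

Let $S^0$ be the potential state path without treatment. Let $Y^{t,k}$ be the potential outcome when treatment $k$ starts at time $t$, so that $Y^{T+1,k}=Y(0,\dots,0)$.

**Lemma 1.** *Under Assumptions 1–3, for $t\le T+1$ and any $\phi$ for which the expectations exist,*
$$\mathbb E[w_t\,\phi(S_{1:t})]=\mathbb E[\phi(S^0_{1:t})],\qquad \mathbb E[w_{t,k}\,\phi(S_{1:t},Y)]=\mathbb E[\phi(S^0_{1:t},Y^{t,k})].\tag{2}$$
*Consequently, $\mathbb E[f_\pi]=\Delta(\pi,\mathbf 0)$.*

*Proof.* Where the weight is nonzero, consistency lets us replace the observed variables by the potential ones, both in $\phi$ and in the propensities. For $u\le\min(t,T)$, on the event $A_{1:u-1}=0$, ignorability says that $A_u$ has law $e_{u,\cdot}(S^0_{1:u})$ given $(\mathcal F_u,S^0_{1:t},Y^{t,k})$. Integrating out the factors of the weight from last to first gives (2).

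All weights in (1) vanish unless $A_{1:t-1}=0$, and on that event $I^\pi_{t,k}$ is a function of $S_{1:t}$. By (2), the regressions cancel in expectation, leaving
$$\mathbb E[f_\pi]=\mathbb E\Big[\sum_{t,k}I^\pi_{t,k}(S^0_{1:t})\,\big(Y^{t,k}-Y^{t+1,k}\big)\Big].$$
A subject who follows $\pi$ moves along $S^0$ until treatment starts. The sum therefore telescopes to the outcome under $\pi$ minus $Y(0,\dots,0)$. ∎

Now fix $t$, $k$ and the fitted nuisance components. Abbreviate $I=I^\pi_{t,k}$, $\psi=\psi_{t,k}$ and
$$(w,w',w'')=(w_t,w_{t,k},w_{t+1,k}),\qquad(\mu,\nu,\mu^+)=(\mu_{t,k},\nu_{t,k},\mu_{t+1,k}).$$
The fitted weights are $rw$, $r'w'$ and $r''w''$, where each of $r,r',r''$ is a product of at most $T$ ratios $e/\hat e$. The first two products are functions of $S_{1:t}$, and the third is a function of $S_{1:t+1}$.

**Lemma 2.** *We have*
$$\begin{aligned}\hat\psi-\psi={}&(r-1)w(\mu-\nu)+(r'-1)w'(Y-\mu)-(r''-1)w''(Y-\nu)\\&+(rw-r'w')(\hat\mu-\mu)-(rw-r''w'')(\hat\nu-\nu).\end{aligned}\tag{3}$$
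*Under Assumptions 1–3, if the ratios are bounded and $\hat\mu,\hat\nu$ are integrable, then $\mathbb E[I(\hat\psi-\psi)]=\mathbb E[I\,w_{t+1}\,\beta_{t,k}]$, where*
$$\beta_{t,k}=(r-1)(\mu-\nu)-(r''-1)(\mu^+-\nu)+(r-r')(\hat\mu-\mu)-(r-r'')(\hat\nu-\nu).\tag{4}$$

*Proof.* To get (3), substitute $\hat\mu=\mu+(\hat\mu-\mu)$ and $\hat\nu=\nu+(\hat\nu-\nu)$ in the fitted version of (1). Now multiply by $I$ and take expectations. By the definition of the regressions, $Y$ may be replaced by $\mu$ next to $w'$, and by $\mu^+$ next to $w''$. Identity (2) then removes every weight and evaluates the states along $S^0$, which gives the mean of $I\beta_{t,k}$ along $S^0$. By (2) again, this is $\mathbb E[Iw_{t+1}\beta_{t,k}]$. ∎

## 3 Related Work

The estimator, the assumptions and the form of the regret bound are due to NBW, whose proof is the only one we know of. Comparing a feasible policy learner with an oracle follows Athey and Wager (2021). The foldwise separation of bias from sampling error is standard in cross-fitting (Chernozhukov et al., 2018). Identity (2) is the usual inverse-propensity form of the formula of Robins (1986). Our telescoping sum is a pathwise special case of the advantage decomposition of Kakade (2003) and Murphy (2005). Sakaguchi (2024) obtains regret bounds for general dynamic regimes, but for a different estimator based on backward induction.

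Our maximal inequality combines the ghost sample of Vapnik and Chervonenkis (1971) with the chaining of Dudley (1967). Its second part is a version of an inequality of Pollard (1990). Repeating observations to turn a weighted distance into a Hamming distance is a device from Athey and Wager (2021) and Zhou, Athey and Wager (2023).

The localized entropy integral, and the idea of controlling an empirical diameter through the class of squares, appear in Giné and Koltchinskii (2006) and van der Vaart and Wellner (2011). Their results, combined with Talagrand's inequality, would also give an oracle bound. We can do without these tools because the theorem allows an error of $2\varepsilon$, while elementary symmetrization and chaining cost only a factor $5\sqrt2/4<2$ in the confidence term. Localized entropy integrals have been used in policy learning by Demirer et al. (2019).

## 4 Asymptotics

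As in NBW, the distribution $P$ may change with $n$. We hold $T,K,Q,M,\Pi$ and the constants in the assumptions fixed.

The Hamming distance between two policies on a finite list of trajectories, with repetitions allowed, is the fraction of entries at which their labels differ. Let $N(u)$ be the supremum over all lists of the smallest size of a $u$-cover of $\Pi$ by its own members. Thus $N(u)=1$ for $u\ge1$.

**Assumption 4.** For some $C,D\ge0$ and $0<\omega<1/2$, we have $N(u)\le C\exp(Du^{-\omega})$ on $(0,1)$.

In the next two assumptions, $\|\cdot\|$ is the $L_2$ norm over both the training data and an independent trajectory. The constants are positive and the exponents are nonnegative. The bounds hold for every fold, time and action, including action $0$ for the propensities.

**Assumption 5.** We have $\|\hat\mu_{t,k}-\mu_{t,k}\|^2,\ \|\hat\nu_{t,k}-\nu_{t,k}\|^2\le C_\mu n^{-2\kappa_\mu}$ and $\|1/\hat e_{t,k}-1/e_{t,k}\|^2\le C_en^{-2\kappa_e}$. Moreover, $\sup_s|\hat e_{t,k}(s)-e_{t,k}(s)|\to0$ in probability.

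**Assumption 6.** We have $\|\mu_{t,k}-\nu_{t,k}\|^2\le C_\delta n^{-2\kappa_\delta}$ and $\|\mu_{t+1,k}-\nu_{t,k}\|^2\le C_\gamma n^{-2\kappa_\gamma}$.

The resulting rate exponent, which we take to be positive, is
$$\rho=\min\{1/2+\kappa_e,\ 1/2+\kappa_\mu,\ \kappa_e+\kappa_\mu,\ \kappa_e+\kappa_\delta,\ \kappa_e+\kappa_\gamma\}.$$

Write $Pg=\int g\,dP$, $\mathbb G_ng=n^{-1/2}\sum_{i\le n}(g(Z_i)-Pg)$ and $\operatorname{osc}x_\pi=\sup_{\pi,\pi'}(x_\pi-x_{\pi'})$. For $\delta\in(0,1)$, let $\ell=\sqrt{2\log(1/\delta)}$. Define
$$V^*=\sup_{\pi,\pi'}P(f_\pi-f_{\pi'})^2,\qquad \bar V=P\sup_{\pi,\pi'}(f_\pi-f_{\pi'})^2,$$
$$\kappa(\Pi)=\int_0^1\sqrt{\log N(u^2)}\,du,\qquad J(s,b)=\int_0^s\sqrt{\log N(u^2/b^2)}\,du,$$
with $J(s,0)=0$. The quantities $V^*$ and $\kappa(\Pi)$ are those of NBW, and $\kappa(\Pi)<\infty$ by Assumption 4. The function $J$ is nondecreasing in each argument. The substitution $u\mapsto bu$ shows that it is homogeneous of degree one, at most $b\kappa(\Pi)$, and continuous on $[0,\infty)^2$. By (1),
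$$\operatorname{osc}f_\pi\le B:=12MLT^2/\eta,\qquad\text{so that}\qquad V^*\le\bar V\le B^2.$$

Let $g^q_\pi=\hat f^q_\pi-f_\pi$, and let $\mathbb G^q$ be the empirical process of fold $q$. Lemma 1 gives
$$\hat\Delta(\pi,\mathbf 0)-\Delta(\pi,\mathbf 0)=\frac{\mathbb G_nf_\pi}{\sqrt n}+\sum_q\frac{n_q}{n}\,Pg^q_\pi+\sum_q\frac{\sqrt{n_q}}{n}\,\mathbb G^qg^q_\pi.\tag{5}$$
The middle term is computed by Lemma 2, and the next lemma controls the other two. Lemmas 3–5 are proved in the appendix.

**Lemma 3.** *Let $Z_1,\dots,Z_{2n}$ be i.i.d. on any space, and let $\Pi$ be a class of maps from that space to a finite set, with $\kappa(\Pi)<\infty$. Suppose that the square-integrable functions $g_\pi$ and $G\ge0$ satisfy*
$$|g_\pi(z)-g_{\pi'}(z)|\le G(z)\,1\{\pi(z)\ne\pi'(z)\}.$$

*(a) Let $s,b>0$ with $s^2\ge2\sup_{\pi,\pi'}P(g_\pi-g_{\pi'})^2$, and define*
$$d(\pi,\pi')^2=\frac1n\sum_{i=1}^n\big[(g_\pi-g_{\pi'})(Z_i)-(g_\pi-g_{\pi'})(Z_{n+i})\big]^2,$$
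$$\mathcal E=\Big\{\sup_{\pi,\pi'}d(\pi,\pi')\le s,\quad\frac2n\sum_{i=1}^{2n}G(Z_i)^2<b^2\Big\}.$$
*Then*
$$\mathbb P\big[\operatorname{osc}\mathbb G_ng_\pi>64J(s,b)+2s+\tfrac54s\ell\big]\le3\delta+2\,\mathbb P[\mathcal E^c].$$

*(b) For each $p\in(0,1)$ there is a constant $C_p$, depending only on $p$, such that $\operatorname{osc}\mathbb G_ng_\pi\le C_p(1+\kappa(\Pi))\sqrt{PG^2}$ with probability at least $1-p$.*

In what follows, $o(1)$ denotes a deterministic sequence tending to zero as $n\to\infty$.

**Lemma 4.** *Under Assumptions 1–4, for any $c>0$, with probability at least $1-3\delta-o(1)$,*
$$\operatorname{osc}\mathbb G_nf_\pi\le1.8\Big(c+72J\big(\sqrt{V^*},\sqrt{\bar V}\big)+\sqrt{V^*}\,(2+\ell)\Big).$$

**Lemma 5.** *Under Assumptions 1–6, with probability at least $1-3\delta/2-o(1)$,*
$$\sum_q\frac{n_q}{n}\operatorname{osc}Pg^q_\pi\le\frac{C_0}{\delta}KT^2n^{-\rho},\qquad\sum_q\operatorname{osc}\mathbb G^qg^q_\pi\le C_1(1+\kappa(\Pi))KT^2n^{-\kappa_\mu}+o(1).$$
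*Here $C_0=3L\sqrt{C_e}\,(\sqrt{C_\delta}+\sqrt{C_\gamma}+4\sqrt{C_\mu})$, and $C_1$ depends only on $\delta,Q,\eta,\eta_0$ and $C_\mu$.*

Adding these bounds gives the theorem of NBW, with its constants specified.

**Theorem 6.** *Suppose that Assumptions 1–6 hold. For any $c>0$ and $\delta\in(0,1)$, there is an $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and*
$$n\ge\max\left\{\frac1{\varepsilon^2}\Big(c+\sqrt{V^*}\big(c_1\kappa(\Pi)+c_2+\sqrt{2\log(1/\delta)}\big)\Big)^2,\ \Big(\frac{C(\delta)KT^2}{\varepsilon}\Big)^{1/\rho}\right\},\tag{6}$$
*then, with probability at least $1-5\delta$,*
$$R(\hat\pi)\le\sup_{\pi,\pi'\in\Pi}\big|\hat\Delta(\pi,\pi')-\Delta(\pi,\pi')\big|\le2\varepsilon.\tag{7}$$
*Here $c_2=2$, and $c_1$ may be chosen in either of two ways:*

*(i) as any number with $c_1\sqrt{V^*}\kappa(\Pi)\ge72J(\sqrt{V^*},\sqrt{\bar V})$; or*

*(ii) as a constant depending only on $c,M,T$ and the constants in Assumptions 3 and 4.*

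*We may take $C(\delta)=10C_0/\delta$, except in the case $\kappa_\mu=0$, $\rho=1/2$, where we add $20C_1(1+\kappa(\Pi))$.*

*Proof.* We first construct the constant in (ii). Use Assumption 4 to choose $s_0>0$ with $72J(s_0,B)\le c/2$, and put $c_1=72B/s_0$. Considering $\sqrt{V^*}\le s_0$ and $\sqrt{V^*}>s_0$ in turn gives
$$72J\big(\sqrt{V^*},\sqrt{\bar V}\big)\le c/2+c_1\sqrt{V^*}\kappa(\Pi).$$
This inequality also holds under (i).

The supremum in (7) is the oscillation of (5). By (6), $n^{-1/2}\le\varepsilon/c$ and $KT^2n^{-\rho}\le\varepsilon/C(\delta)$. In particular, a small $\varepsilon_0$ forces $n$ to be large.

Lemma 4, applied with $c/2$, bounds the oscillation of the first term of (5) by $1.8\varepsilon$. Lemma 5 bounds that of the second by $\varepsilon/10$, and that of the third by
$$C_1(1+\kappa(\Pi))KT^2n^{-1/2-\kappa_\mu}+o(n^{-1/2}).$$
This is $o(n^{-1/2})$ if $\kappa_\mu>0$, and $o(n^{-\rho})$ if $\rho<1/2$. In the remaining case, $\kappa_\mu=0$ and $\rho=1/2$, it is at most $\varepsilon/20+o(n^{-1/2})$. In every case it is at most $\varepsilon/10$ for large $n$. The total failure probability is at most $4.5\delta+o(1)$, which is eventually below $5\delta$.

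Finally, $\hat\Delta(\pi,\hat\pi)\le0$ for every $\pi\in\Pi$, so $\Delta(\pi,\hat\pi)\le\Delta(\pi,\hat\pi)-\hat\Delta(\pi,\hat\pi)$. This gives the first inequality in (7). ∎

As in the proof of NBW, the threshold $\varepsilon_0$ depends on the sequence of problems, including the unspecified speed of uniform convergence in Assumption 5.

Choice (i) shows what governs the entropy term. It allows $c_1=72\sqrt{\bar V/V^*}$ whenever $V^*>0$, so $c_1$ is a numerical constant when $\bar V$ and $V^*$ are comparable. If $N(u)\le(a/u)^m$ on $(0,1)$, the ratio enters only through its logarithm, since Jensen's inequality gives
$$J\big(\sqrt{V^*},\sqrt{\bar V}\big)\le\sqrt{V^*\,m\,\big(2+\log(a\bar V/V^*)\big)}.$$

## 5 Limits on the Constants

Neither qualification on the constants in Theorem 6 can be dropped.

**Proposition 7.** *Fix any $c,c_1,c_2>0$ and $\delta\in(0,1/5)$.*

*(a) There is a sequence of problems satisfying Assumptions 1–6, with known nuisance components, and a sequence $\varepsilon=\varepsilon_n\to0$, with the following property. For any value of $C(\delta)$ and all large $n$, condition (6) holds but $\mathbb P[R(\hat\pi)>2\varepsilon]>5\delta$.*

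*(b) When $\kappa_\mu=0$ and $\rho=1/2$, condition (6) does not imply (7) with probability $1-5\delta$ if $C(\delta)$ depends only on $\delta$ and the constants in Assumptions 3, 5 and 6.*

*Proof.* Take $T=K=1$. Let $S$ be uniform on $\{1,\dots,m\}$, and let $A$ be an independent fair coin. Overlap holds with $\eta=1/4$ and $\eta_0=3/4$. Let $\xi_1,\dots,\xi_m$ be independent standard normal variables.

(a) Let $\Pi=\{\pi_1,\dots,\pi_m\}$, where $\pi_j$ treats exactly when $S=j$. In any list, at most $2/u$ states have frequency above $u/2$. The policies indexed by the other states are within distance $u$ of each other. Hence $N(u)\le3/u$ on $(0,1)$, and $\kappa(\Pi)\le\sqrt{2+\log3}<2$ for every $m$.

Put $a=c+2(2c_1+c_2+\ell)$, $\varepsilon=a/\sqrt n$ and $\theta=3m\varepsilon$. Let $U=\pm\sqrt m/2$ with an independent fair sign, and set
$$Y(0)=U,\qquad Y(1)=U+\theta\,1\{S=1\}.$$
With the true nuisance components as estimates, the assumptions hold with $\kappa_e=\kappa_\mu=\kappa_\gamma=1$ and $\kappa_\delta=1/2$, so $\rho=3/2$. The scores are
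$$f_{\pi_j}=1\{S=j\}\big(\theta\,1\{j=1\}+2(2A-1)U\big),$$
and $V^*=2+\theta^2/m\to2$. For large $n$, the first entry in (6) is at most $n$ and the second is $O(n^{1/3})$. Thus (6) holds.

Every policy other than $\pi_1$ has regret $\theta/m=3\varepsilon$. By the central limit theorem, the variables $\sqrt n\,\hat\Delta(\pi_j,\mathbf 0)$ converge jointly in law to $\xi_j+3a\,1\{j=1\}$. Therefore
$$\mathbb P[R(\hat\pi)=3\varepsilon]\to\mathbb P\Big[\max_{j\ge2}\xi_j>\xi_1+3a\Big].$$
Since $a$ does not depend on $m$, the limit exceeds $5\delta$ for a large enough fixed $m$.

(b) Let $\Pi$ contain all $2^m$ rules. Let both potential outcomes be zero, and take $\hat e=e$, $\hat\mu=1$ and $\hat\nu=0$. Assumptions 5 and 6 hold with $\kappa_\mu=0$ and all their other constants and exponents equal to $1$. Since $V^*=0$, condition (6) allows $\varepsilon=\max\{c,C(\delta)\}/\sqrt n$.

However, $\hat\psi=1-2A$. So $\sqrt n$ times the supremum in (7) converges in law to $m^{-1/2}\sum_j|\xi_j|$, which tends to infinity in probability as $m$ grows. ∎

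In part (a) there is no nuisance error, so the example also contradicts the oracle bound with absolute constants, in the form in which NBW quote it from Zhou, Athey and Wager (2023). The uniform error in that example, multiplied by $\sqrt n$, converges in law to $\max_j\xi_j-\min_j\xi_j$, which has order $\sqrt{\log m}$. Choice (i) recovers this order, because $J(\sqrt{V^*},\sqrt{\bar V})\le\sqrt{V^*\log m}$.

## A Proofs

We use Hoeffding's (1963) inequality in the following form. For independent fair signs $\chi_i$, real numbers $a_i$ and $x\ge0$,
$$\mathbb P\Big[\sum_i\chi_ia_i>x\Big(\sum_ia_i^2\Big)^{1/2}\Big]\le e^{-x^2/2}.$$

### Proof of Lemma 3

*Covering.* Fix a sample in $\mathcal E$. The strict inequality in $\mathcal E$ lets us choose rational numbers $\lambda_i\ge2G(Z_i)^2/(nb^2)$, $i\le2n$, that sum to one. Then
$$d(\pi,\pi')^2\le b^2\sum_{i=1}^{2n}\lambda_i\,1\{\pi(Z_i)\ne\pi'(Z_i)\}.$$
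The sum is the Hamming distance on a list that repeats $Z_i$ in proportion to $\lambda_i$. For $j\ge0$, put $u_j=2^{-j}s/16$ and $h_j=\log N(u_j^2/b^2)$. There is thus a cover $\Pi_j\subseteq\Pi$ of $d$-radius $u_j$ and size at most $e^{h_j}$.

For $j\ge1$, link each member of $\Pi_j$ to a member of $\Pi_{j-1}$ within distance $2u_j$. The sample has finitely many labelings, so for large $j$ every policy is at distance zero from $\Pi_j$.

*Chaining.* Let $X_\pi=n^{-1/2}\sum_{i\le n}\chi_i\,(g_\pi(Z_i)-g_\pi(Z_{n+i}))$. For $y\ge0$, Hoeffding's inequality gives
$$\mathbb P_\chi\big[X_\pi-X_{\pi'}>d(\pi,\pi')(\ell+\sqrt{2y})\big]\le\delta e^{-y}.$$
Apply this with $y=2h_0$ to all ordered pairs in $\Pi_0$, and with $y=h_j+2j$ to both directions of each link from $\Pi_j$. The total failure probability is at most $\delta(1+2\sum_{j\ge1}e^{-2j})<3\delta/2$. When nothing fails, following the links from any two policies to $\Pi_0$ yields
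$$\begin{aligned}\operatorname{osc}X_\pi&\le s\big(\ell+2\sqrt{h_0}\big)+4\sum_{j\ge1}u_j\big(\ell+\sqrt{2h_j}+2\sqrt j\big)\\&\le\tfrac54s\ell+s+32\sum_{j\ge0}u_j\sqrt{h_j}\\&\le\tfrac54s\ell+s+64J(s,b)=:x.\end{aligned}$$
Here we used $\sum_{j\ge1}2^{-j}\sqrt j\le2$ and $u_j\sqrt{h_j}\le2\int_{u_{j+1}}^{u_j}\sqrt{\log N(u^2/b^2)}\,du$.

*Removing the second sample.* Let $\mathbb G_n'$ be the empirical process of $Z_{n+1},\dots,Z_{2n}$. Swapping $Z_i$ with $Z_{n+i}$ whenever $\chi_i=-1$ preserves the law of the sample. Hence $X_\pi$ and $(\mathbb G_n-\mathbb G_n')g_\pi$ have the same law as processes, and
$$\mathbb P\big[\operatorname{osc}(\mathbb G_n-\mathbb G_n')g_\pi>x\big]\le3\delta/2+\mathbb P[\mathcal E^c].$$
Given a first sample with $\operatorname{osc}\mathbb G_ng_\pi>x+s$, fix a pair with $\mathbb G_n(g_\pi-g_{\pi'})>x+s$. By Chebyshev's inequality, $\mathbb G_n'(g_\pi-g_{\pi'})\le s$ with conditional probability at least $1/2$. The left side of the last display is therefore at least $\frac12\mathbb P[\operatorname{osc}\mathbb G_ng_\pi>x+s]$. This proves (a).

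For (b), we may assume $PG^2>0$. Take $s=b=4\sqrt{PG^2/p}$ and $\delta=p/6$ in (a). The second condition in $\mathcal E$ now implies the first, so Markov's inequality gives $\mathbb P[\mathcal E^c]\le p/4$. Since $J(b,b)=b\kappa(\Pi)$, the claim follows. ∎

### Proof of Lemma 4

The score $f_\pi(z)$ depends on $\pi$ only through its label at $z$. Hence Lemma 3(a) applies with $g_\pi=f_\pi$ and $G=\operatorname{osc}f_\pi\le B$. For a fixed $\zeta>0$, take
$$s=\sqrt{2V^*}+\zeta,\qquad b=2\sqrt{\bar V}+\zeta.$$
We claim that $\mathbb P[\mathcal E]\to1$. The second condition in $\mathcal E$ holds with probability tending to one, by Chebyshev's inequality.

For the first condition, note that $d(\pi,\pi')^2$ is the sample average of
$$\big[(f_\pi-f_{\pi'})(z)-(f_\pi-f_{\pi'})(z')\big]^2$$
over the i.i.d. pairs $(z,z')=(Z_i,Z_{n+i})$. These functions lie in $[0,4B^2]$, have mean at most $2V^*$, and vanish when $\pi=\pi'$. They depend on $(\pi,\pi')$ only through the label $(\pi(z),\pi(z'),\pi'(z),\pi'(z'))$.

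Given a list of $m$ pairs, take a $u/4$-cover of $\Pi$ on its $2m$ trajectories. Replacing $\pi$ and $\pi'$ by their nearest members of this cover changes at most $um$ of the $m$ labels. So $\Pi\times\Pi$ has covering numbers at most $N(u/4)^2$, and entropy integral at most $2\sqrt2\,\kappa(\Pi)$. Lemma 3(b) gives $\sup d^2\le2V^*+O_P(n^{-1/2})$, which proves the claim.

Finally, $J$ is monotone, homogeneous, and uniformly continuous on bounded sets, and $V^*\le\bar V\le B^2$. We can therefore choose $\zeta$, independently of $n$, so that the threshold in Lemma 3(a) is at most
$$c+128J\big(\sqrt{V^*},\sqrt{\bar V}\big)+\sqrt{2V^*}\,\big(2+\tfrac54\ell\big).$$
This is below the stated bound, because $128<1.8\cdot72$ and $5\sqrt2/4<1.8$. ∎

### Proof of Lemma 5

By overlap and uniform consistency, there is a deterministic sequence $\alpha_n\to0$ such that, with probability $1-o(1)$, all ratios $e/\hat e$ lie uniformly within $\alpha_n$ of $1$. In any fold where this fails, replace $\hat e$ by $e$. The replacement depends only on that fold's training data, preserves Assumption 5, and changes the scores with probability $o(1)$. We may thus assume that the ratio bound always holds, and that $\alpha_n\le1/T$.

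Since $(1+1/T)^T<3$, a product of at most $T$ such ratios $a_u$ lies in $[0,3]$. By telescoping, it satisfies $|\prod_ua_u-1|\le3\sum_u|a_u-1|$. Also $|e/\hat e-1|\le|1/\hat e-1/e|$. Hence
$$|r-1|\le3T\alpha_n,\qquad\|r-1\|\le3T\sqrt{C_e}\,n^{-\kappa_e},\tag{8}$$
and the same bounds hold for $r'$ and $r''$.

For the first claim, Lemma 2 and $|I^\pi_{t,k}-I^{\pi'}_{t,k}|\le1$ give $\operatorname{osc}Pg^q_\pi\le L\sum_{t,k}P|\beta_{t,k}|$. Apply the Cauchy–Schwarz inequality to the four products in (4), using (8) and Assumptions 5 and 6:
$$\mathbb E\big[\operatorname{osc}Pg^q_\pi\big]\le3LKT^2\sqrt{C_e}\,n^{-\kappa_e}\Big(\sqrt{C_\delta}\,n^{-\kappa_\delta}+\sqrt{C_\gamma}\,n^{-\kappa_\gamma}+4\sqrt{C_\mu}\,n^{-\kappa_\mu}\Big)\le C_0KT^2n^{-\rho}.$$
Averaging over folds and applying Markov's inequality proves the first claim, with failure probability $\delta$.

For the second claim, condition on the training data of fold $q$. The functions $g^q_\pi$ satisfy the hypothesis of Lemma 3 with $G=\sum_{t,k}|\hat\psi_{t,k}-\psi_{t,k}|$. By (3), (8) and the bound on the weights,
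$$\|G\|\le\frac{LKT^2}{\eta}\Big(18MT\alpha_n+12\sqrt{C_\mu}\,n^{-\kappa_\mu}\Big).$$
Put $p=\delta/(4Q)$. Markov's inequality gives $PG^2\le\|G\|^2/p$ with probability at least $1-p$. Lemma 3(b), applied conditionally, then gives
$$\operatorname{osc}\mathbb G^qg^q_\pi\le C_p(1+\kappa(\Pi))\,\|G\|/\sqrt p$$
with probability at least $1-2p$. Summing over the $Q$ folds proves the second claim, with failure probability $\delta/2$. ∎
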